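\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\epc}{\hspace{1pc}}
\newcommand{\IE}{{\rm I}\!{\rm E}}
\newcommand{\IP}{{\rm I}\!{\rm P}}
\newcommand{\VaR}{\mbox{VaR}}
\newcommand{\mvar}{m_{\rm VaR}}
\newcommand{\cE}{{\cal E}}
\newcommand{\ex}{{\rm ex}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pE}{\widetilde{E}}
\newcommand{\hE}{\widehat{E}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\title{On the Cost of Globally Minimizing the Value-at-Risk\\
and Its Smooth Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we determine how far the branch-and-cut and smoothing approaches of Pang and
Leyffer to minimizing the value-at-risk (VaR) can be improved in the worst case. We consider
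long-only portfolios of $n$ assets, $k$ equally likely scenarios with losses in $[0,1]$, a
fixed confidence level, and a small absolute accuracy $\delta$. Let $D=\delta^{-2}\ln n$. For
$\delta\geq n^{-1/8}$ and large $k\leq\exp(n^{1/8})$, closing the optimality gap to $\delta$
by complementarity branching takes $\exp(\Theta(D\ln(1+k/D)))$ leaves. The simplest linear
relaxation attains this bound. Semidefinite relaxations of degree up to a small multiple of
$\min(D,k)$, quadratic in the portfolio, do not improve the order of the exponent, and under
the exponential time hypothesis (ETH) no algorithm does. For a fixed small smoothing parameter
$\eps$ and fixed small $\delta$, both smoothed problems of Pang and Leyffer can be solved
globally to accuracy $\delta$ in polynomial time. Under Gap-ETH, the optimal degree of the
polynomial is $\Theta(1/(\eps\delta))$ for logistic smoothing and
$\Theta(\delta^{-2}\ln(1+\delta/\eps))$ for square-root smoothing, and no admissible smoothing
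function has a degree of smaller order than the latter.
\end{abstract}

\section{Introduction}

The selection of a portfolio with the least value-at-risk (VaR) over a finite set of scenarios
is a nonconvex problem, and it is NP-hard \cite{BRizzi07}. Pang and Leyffer \cite{PLeyffer04}
wrote it as a linear program with equilibrium constraints (LPEC) and proposed two ways to reach
its global minimum. The first is a branch-and-cut scheme that looks for a small tree proving
that an upper bound and a lower bound agree. The second replaces the plus function by a smooth
function of the Chen--Mangasarian type \cite{CMangasarian96}. Its convergence theory requires
global minimizers of the smoothed problems, and the authors point out that they cannot
guarantee to compute these. Stronger bounds \cite{BVZuluaga21,CTawarmalani25} and local methods
for smoothed quantiles \cite{PLWachter20} have since been developed. Our goal is to find the
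worst-case cost of each approach, and thereby to show how much can be gained from better cuts,
better branching rules, or better smoothing functions.

We work with $n$ assets on the unit simplex, $k$ equally likely scenarios with losses in
$[0,1]$, a fixed confidence level, and an absolute accuracy $\delta$. The closest earlier
results come from theoretical computer science. Building on the sampling argument of
\cite{Althofer94,LMMehta03}, Cheng et al.\ \cite{Cheng15} minimize any $\ell_\infty$-Lipschitz
function of the $k$ losses, and so the VaR, in time $n^{O(\delta^{-2}\ln k)}$. For a certain
combination of three order statistics, they exclude a polynomial approximation scheme under
the planted clique conjecture. Diakonikolas, Kane, and Manurangsi \cite{DKManurangsi20} study
the closely related problem of fitting a halfspace with an $\ell_\infty$ margin to data with
outliers. They give an algorithm based on online mistake bounds, and under the gap exponential
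time hypothesis (Gap-ETH) they exclude the running time $n^{o(\delta^{-2})}$; this exponent
does not grow with $k$. Recently, Golowich \cite{Golowich26} proved nearly matching lower
bounds for the analogous sampling algorithms for free games and Nash equilibria. We know of no
matching lower bound for the VaR, and of no lower bound that accounts for smoothing.

We prove three such bounds. Write $D=\delta^{-2}\ln n$ and $\cE=D\ln(1+k/D)$, and suppose that
$\delta\geq n^{-1/8}$ is small and $k\leq\exp(n^{1/8})$ is large. In Section~\ref{sec:bounds},
we give a branching rule that needs at most $e^{2\cE}$ leaves with the weakest relaxation in
\cite{PLeyffer04}, and we show under the exponential time hypothesis (ETH) that no algorithm
has an exponent of smaller order. In Section~\ref{sec:trees}, we show without any hypothesis
that $e^{\Omega(\cE)}$ leaves can be necessary, even if every node uses a semidefinite
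relaxation of degree proportional to $\min(D,k)$ that is quadratic in the portfolio. In
Section~\ref{sec:smoothing}, we find under Gap-ETH the exponent of the time needed to solve
the smoothed problem globally, for all small values of $\delta$ and of the smoothing parameter.
The two smoothing functions in \cite{PLeyffer04} have different exponents, and the square-root
function is optimal, up to a constant factor, in the whole class admitted there. We make no
attempt to optimize constants.

\section{The Problem and the Measures of Cost}

Let $X$ be the unit simplex in $\Re^n$, and let $y^1,\ldots,y^k\in[0,1]^n$ be equally likely
scenarios. Every affine function from $X$ to $[0,1]$ has the form $x^Ty$ with $y\in[0,1]^n$,
so we may describe a scenario by its loss function. Fix a rational confidence level
$\beta\in(0,1)$, and put
\[
q\,\equiv\,\lfloor(1-\beta)k\rfloor,\epc
\bar\lambda\,\equiv\,\frac{1}{(1-\beta)k},\epc
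w\,\equiv\,\frac{\min(\beta,1-\beta)}{2}.
\]
Then $\VaR_\beta(x)$ is the $(q+1)$st largest of the losses $x^Ty^i$. We denote its minimum on
$X$ by $\mvar$. For a rational accuracy $\delta>0$, let
\[
D\,\equiv\,\delta^{-2}\ln n,\epc \cE\,\equiv\,D\ln(1+k/D).
\]
By separating the cases $k\leq D$ and $k\geq D$, we see that
\begin{equation}\label{eq:E}
\cE\,\leq\,\min(D,k)\,\log_2(2+k/D).
\end{equation}
The lower bounds of Sections~\ref{sec:bounds} and \ref{sec:trees} hold in the range
\begin{equation}\label{eq:range}
n^{-1/8}\,\leq\,\delta\,\leq\,\delta_0,\epc k_0\,\leq\,k\,\leq\,\exp(n^{1/8}),
\end{equation}
where $\delta_0$ is a small constant and $k_0$ is a large one. Constants may depend on $\beta$
but never on $n$, $k$, $\delta$, or the smoothing parameter. The letter $c$ denotes a positive
constant that may change from line to line, and $[N]\equiv\{1,\ldots,N\}$.

\subsection{The LPEC and Its Trees}

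As shown in \cite{PLeyffer04}, $\mvar$ is the optimal value of
\begin{equation}\label{eq:LPEC}
\begin{array}{ll}
\mbox{minimize} & m\\[5pt]
\mbox{subject to} & x\in X,\epc \displaystyle\sum_{i=1}^k\lambda_i\,=\,1\\[15pt]
\mbox{and} & \left\{\begin{array}{l}
0\,\leq\,\tau_i\ \perp\ \bar\lambda-\lambda_i\,\geq\,0\\[5pt]
0\,\leq\,\lambda_i\ \perp\ s_i\,\geq\,0\\[5pt]
s_i\,=\,m+\tau_i-x^Ty^i
\end{array}\right\}\epc\forall\,i\in[k].
\end{array}
\end{equation}
Dropping the complementarity conditions gives the {\sl simple LP relaxation}. At a feasible
point, each scenario is in at least one of three states:
\[
\mbox{I: }\ \lambda_i=\tau_i=0;\epc
\mbox{II: }\ \lambda_i=\bar\lambda,\ s_i=0;\epc
\mbox{III: }\ \tau_i=s_i=0.
\]
A {\sl tree} is a finite rooted tree in which each internal node picks a scenario $i$ and
branches on one of the disjunctions
\begin{equation}\label{eq:branchings}
[\,\mbox{I, II, or III}\,],\epc[\,\tau_i=0\mbox{ or II}\,],\epc[\,\mbox{I or }s_i=0\,].
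\end{equation}
The first two are those of \cite{PLeyffer04}. Fixing a variable because the other alternatives
have been fathomed, as is done there, counts as a branching. A tree {\sl closes the gap to
$\delta$} if the relaxation at every leaf is infeasible or has value at least $\mvar-\delta$.
Every run that ends with upper and lower bounds within $\delta$ of each other produces such a
tree, however good its incumbent is.

\subsection{Complexity Hypotheses}

A {\sl formula} is a 3-CNF formula with $M$ clauses in which every variable occurs at most $A$
times, where $A$ is a suitable absolute constant. We use the following forms of the two
hypotheses; the bound on occurrences is obtained by the standard reductions of
\cite{IPZane01,PYannakakis91}.
\begin{description}
\item[ETH \rm\cite{IPZane01}.] For some $c_0>0$, no algorithm decides satisfiability of
formulas in time $O(2^{c_0M})$.
\item[Gap-ETH \rm\cite{Dinur16,MRaghavendra17}.] For some $c_0,\eta>0$, no algorithm running
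in time $O(2^{c_0M})$ distinguishes satisfiable formulas from those in which every assignment
violates at least $2\eta M$ clauses.
\end{description}
We call a formula {\sl bad} if every assignment violates at least $\eta M$ clauses. The spare
factor 2 lets us add clauses on new variables until $M$ is divisible by any prescribed fixed
integer; for large $M$, formulas of the second kind remain bad.

\section{Upper and Lower Bounds on the Running Time}\label{sec:bounds}

We begin with the upper bound, which is the easier half. We then build the instances that are
used for the lower bound here and again in the next two sections.

\subsection{Branching at the Portfolio of Maximum Entropy}

The next result turns the entropy argument behind online mistake bounds \cite{Littlestone88}
into a branching rule for (\ref{eq:LPEC}). The idea of using a mistake bound to limit a search
over outliers is taken from \cite{DKManurangsi20}.

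\begin{proposition}\label{pr:upper}\rm
Let $D\geq2$.
\begin{description}
\item[\rm(a)] Some tree with at most $e^{2\cE}$ leaves closes the gap to $\delta$ with the
simple LP relaxation.
\item[\rm(b)] A portfolio with $\VaR_\beta(x)\leq\mvar+\delta$ can be computed in time
$e^{O(\cE)}$ times a polynomial in $1/\delta$ and the input size.
\end{description}
\end{proposition}

\noindent{\bf Proof.} Let $\mu\equiv\mvar-\delta$. We use only the second disjunction in
(\ref{eq:branchings}). At a node, let $I$ be the set of scenarios for which $\tau_i=0$ has
been imposed, let $J$ be the set put in state II, and let
\[
P_I\,\equiv\,\{\,x\in X\,:\,x^Ty^i\leq\mu\ \ \forall\,i\in I\,\}.
\]
If $|J|=q+1$, the relaxation is infeasible because $(q+1)\bar\lambda>1$. If $P_I$ is empty,
every feasible point of the relaxation has $m>\mu$. In both cases the node is a leaf.
Otherwise, let $x^I$ maximize the entropy $-\sum_jx_j\ln x_j$ on $P_I$. At least $q+1$
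scenarios have loss at least $\mu+\delta$ at $x^I$. None is in $I$, and we branch on one, say
$i$, that is not in $J$.

Let $I'\equiv I\cup\{i\}$. If $P_{I'}$ is nonempty, then
$\delta\leq(x^I-x^{I'})^Ty^i\leq\frac12\|x^I-x^{I'}\|_1$. The entropy is strongly concave with
modulus 1 in the $\ell_1$ norm (Pinsker's inequality), so it drops by at least $2\delta^2$ from
$x^I$ to $x^{I'}$. Its range is $[0,\ln n]$; hence $|I|\leq D/2+1\leq D$ at every leaf.
Different leaves have different sets $I$. The number of leaves is therefore at most
$2^k\leq e^{\cE}$ if $k\leq D$, and at most $(ek/D)^D\leq e^{2\cE}$ if $k\geq D$.

For (b), put $\delta'\equiv\delta/4$ and run this search for $\mu=0,\delta',2\delta',\ldots$.
At each node that is not a leaf, compute $\hat x\in X$ with $\|\hat x-x^I\|_1\leq\delta'$; by
strong concavity, the ellipsoid method \cite{GLSchrijver88} does this in polynomial time. Stop
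if $\VaR_\beta(\hat x)\leq\mu+2\delta'$. Otherwise we know $q+1$ scenarios with loss above
$\mu+\delta'$ at $x^I$, and we branch as before. The above count applies with $\delta'$ in
place of $\delta$. A search that is completed without stopping proves $\mvar>\mu$, so the
first stop gives $\VaR_\beta(\hat x)\leq\mvar+3\delta'$. \hfill$\Box$

\subsection{Portfolios That Encode Many Choices}\label{subsec:instances}

In the above search, a portfolio is determined by about $D$ choices of a scenario. The
following lemma provides a converse: a portfolio can store about $D$ independent choices, each
among $K$ alternatives, so that each can be read from one loss with a margin of order $\delta$.
Sums of random signs are used to gain the factor $\delta^{-2}$, as in \cite{DKManurangsi20};
see also \cite{Golowich26}.

\begin{lemma}\label{lm:encoding}\rm
Let $h,L,N,K$ be positive integers with $K\geq2$, $N\leq hL$, and
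\begin{equation}\label{eq:n}
n\,\geq\,8h^2\,2^L\,\lceil8\ln K\rceil.
\end{equation}
There are numbers $R(j,j')$, with $R(j,j)=1$ and $R(j,j')\leq1/2$ for $j\neq j'$, and vectors
$a^{(v,j)}\in\{\pm1\}^n$, $(v,j)\in[N]\times[K]$, computable in time polynomial in $n$ and $K$,
with the following property. For every $\theta\in[0,1/\sqrt{3h}\,]$, every $V_0\subseteq[N]$,
and every choice of $j_v\in[K]$ for $v\in V_0$, some $x\in X$ satisfies, for all $(v,j)$,
\[
x^Ta^{(v,j)}\,=\,\left\{\begin{array}{ll}
\theta\,R(j,j_v) & \mbox{if }v\in V_0\\[3pt]
0 & \mbox{otherwise.}
\end{array}\right.
\]
\end{lemma}

\noindent{\bf Proof.} By \cite{ABItai86}, there is an explicit list $\Omega$ of at most $8h^2$
vectors in $\{\pm1\}^h$ such that the coordinates of a random $\xi\in\Omega$ are uniform and
four-wise independent. For $p\in\Re^h$, we have $\IE(\xi^Tp)^2=\|p\|_2^2$ and
$\IE(\xi^Tp)^4\leq3\|p\|_2^4$. As in \cite{Berger97}, H\"older's inequality gives
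\[
\IE\,|\xi^Tp|\,\geq\,\|p\|_2/\sqrt3\,\geq\,\|p\|_1/\sqrt{3h}.
\]
Let ${\cal T}\subseteq\{\pm1\}^{hL}$ consist of the vectors $(\pm\xi,\ldots,\pm\xi)$ with
$\xi\in\Omega$ and $L$ arbitrary signs. For $p=(p^1,\ldots,p^L)\in\Re^{hL}$,
\[
\max_{t\in{\cal T}}\,t^Tp\,\geq\,\sum_{l=1}^L\IE\,|\xi^Tp^l|\,\geq\,\theta\,\|p\|_1.
\]
Comparing support functions, we conclude that the convex hull of ${\cal T}$ contains
$[-\theta,\theta]^{hL}$.

Let $B\equiv\lceil8\ln K\rceil$. By Hoeffding's inequality, a given vector of $\{\pm1\}^B$ has
inner product above $B/2$ with a fraction at most $e^{-B/8}\leq1/K$ of all such vectors. A
greedy search through the $2^B=K^{O(1)}$ vectors thus finds $g^1,\ldots,g^K$ for which
$R(j,j')\equiv(g^j)^Tg^{j'}/B$ is as required.

Take one asset for each pair $(i,t)\in[B]\times{\cal T}$, and repeat assets until there are
$n$. The entry of $a^{(v,j)}$ at this asset is $g^j_it_v$. To define $x$, draw $i$ uniformly,
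and then draw $t$ from a distribution on ${\cal T}$ under which $t_v$ has mean
$\theta g^{j_v}_i$ for $v\in V_0$ and mean zero otherwise. The law of $(i,t)$ is the desired
portfolio. \hfill$\Box$

\gap

Let $\Gamma$ be a graph on $[N]\times[K]$, possibly with loops, in which each set
$\{v\}\times[K]$ is a clique. We write $|\Gamma|$ for its number of vertices plus edges and
$\alpha(\Gamma)\leq N$ for its independence number; a vertex with a loop belongs to no
independent set. Assume that $|\Gamma|\leq wk$ and $\delta\leq1/480$. From now on, let
\[
\theta\,\equiv\,120\,\delta,\epc\mu\,\equiv\,(1-\theta)/2,\epc f_u(x)\,\equiv\,x^Ta^u,
\]
where the vectors $a^u$ come from Lemma~\ref{lm:encoding} with some $h\leq1/(3\theta^2)$. For
an integer $d\in[0,N]$, the instance ${\cal I}(\Gamma,d)$ has the following $k$ scenarios:
\begin{description}
\item[\rm(i)] for each vertex $u$, one with loss $(1-f_u)/2$;
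\item[\rm(ii)] for each edge $uu'$, one with loss $\mu+(f_u+f_{u'}-3\theta/2)/8$;
\item[\rm(iii)] $q-d-N(K-1)$ scenarios with the constant loss 1;
\item[\rm(iv)] the remaining scenarios, with the constant loss $\mu$.
\end{description}
All losses lie in $[0,1]$ because $\theta\leq1/4$. Since $|\Gamma|\leq wk$, the number in
(iii) is nonnegative, and there is at least one scenario of type (iv).

\begin{lemma}\label{lm:graph}\rm
The instance ${\cal I}(\Gamma,d)$ has the following properties.
\begin{description}
\item[\rm(a)] If $\alpha(\Gamma)=N$, some portfolio has at most $q-d$ losses above $\mu$.
\item[\rm(b)] Every portfolio has at least $q-d+N-\alpha(\Gamma)$ losses that are at least
$\mu+5\delta$.
\end{description}
\end{lemma}

\noindent{\bf Proof.} For (a), apply Lemma~\ref{lm:encoding} to an independent set
$\{(v,j_v):v\in[N]\}$. Then $f_u=\theta$ on this set and $f_u\leq\theta/2$ elsewhere. Only the
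other $N(K-1)$ vertices and the scenarios (iii) have loss above $\mu$.

For (b), let $U$ be the set of vertices with loss below $\mu+5\delta$, so that
$f_u>\theta-10\delta$ on $U$. Each of the $e(U)$ edges within $U$ has loss above
$\mu+(\theta/2-20\delta)/8=\mu+5\delta$. Deleting one end of each such edge shows that
$|U|-e(U)\leq\alpha(\Gamma)$. Thus at least $NK-\alpha(\Gamma)$ scenarios of types (i) and
(ii) have loss at least $\mu+5\delta$, and so do all those of type (iii). \hfill$\Box$

\gap

The graphs come from formulas by the construction of \cite{FGLSS96}. If $M=Nb$, divide the
clauses into $N$ groups of size $b$, and let $K=3^b$. A vertex of $\Gamma_b$ is a group
together with a choice of one literal from each of its clauses. Two distinct vertices are
adjacent if they belong to the same group or choose contradictory literals, and a vertex that
contradicts itself has a loop. A group shares variables with at most $3bA$ groups, so
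\begin{equation}\label{eq:size}
|\Gamma_b|\,\leq\,C_1\,27^b\,N,\epc\mbox{where }C_1\equiv3A+2.
\end{equation}
An independent set of size $\alpha$ yields an assignment that satisfies at least $\alpha b$
clauses. Hence $\alpha(\Gamma_b)=N$ exactly when the formula is satisfiable, and
$\alpha(\Gamma_b)\leq(1-\eta)N$ when it is bad.

\subsection{A Lower Bound for All Algorithms}

In the range (\ref{eq:range}), we use the parameters
\begin{equation}\label{eq:hL}
h\,\equiv\,\left\lfloor\frac{1}{3\,(1000\,\theta)^2}\right\rfloor,\epc
L\,\equiv\,\left\lfloor\frac{\log_2n}{4}\right\rfloor;
\end{equation}
the factor 1000 is needed only in Section~\ref{sec:trees}. For small $\delta_0$, we have
$cD\leq hL\leq D$. Moreover, (\ref{eq:n}) holds for every $K\leq k$, since its right-hand side
is at most $72n^{7/8}\leq n$.

\begin{theorem}\label{th:ETH}\rm
Assume ETH. There is a constant $c>0$ with the following property. Let $k(n)$ and $\delta(n)$
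be computable in time polynomial in $n$. Suppose that they satisfy (\ref{eq:range}) for large
$n$, that $\cE$ at most doubles from $n$ to $n+1$, and that $\cE/\ln(nk)\to\infty$. Then no
algorithm computes $\mvar$ within $\delta(n)$, for all instances with $n$ assets and $k(n)$
scenarios, in time $e^{c\cE}$ times a polynomial in the input size.
\end{theorem}

\noindent{\bf Proof.} For each large $n$, let $N\equiv\min(hL,\lfloor wk/(27C_1)\rfloor)$, and
let $b\geq1$ be the largest integer with $C_127^bN\leq wk$. Then $c\min(D,k)\leq N\leq D$ and
$b\geq c\log_2(2+k/D)$. By (\ref{eq:E}), $Nb\geq c_1\cE$ for a constant $c_1>0$.

Given a formula with $M$ clauses, take the least $n$ with $Nb\geq M$. Then $\cE\leq2M/c_1$ and
$nk=2^{o(M)}$. Add clauses on new variables until there are $Nb$, and construct
${\cal I}(\Gamma_b,0)$, which takes time polynomial in $nk$. By Lemma~\ref{lm:graph},
$\mvar\leq\mu$ if the formula is satisfiable and $\mvar\geq\mu+5\delta$ if it is not. An
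algorithm as in the statement would decide satisfiability in time $e^{2cM/c_1}2^{o(M)}$, which
contradicts ETH for small $c$. \hfill$\Box$

\gap

For example, with $k=n$ and fixed $\delta\leq\delta_0$, the optimal running time under ETH is
$n^{\Theta(\delta^{-2}\ln n)}$. In particular, the minimum VaR then has no polynomial-time
additive approximation scheme.

\section{The Size of Branch-and-Cut Trees}\label{sec:trees}

Theorem~\ref{th:ETH} leaves open the possibility that small trees exist but are hard to find.
We now exclude this, for relaxations in the style of \cite{SAdams90,Lasserre01} that are much
stronger than those of \cite{PLeyffer04}.

Call a polynomial in $(m,x,\tau,\lambda,s)$ {\sl admissible} if its total degree is at most
$r$ and its degree in $x$ is at most two. The {\sl level-$r$ relaxation} of a node minimizes
$\pE[m]$ over the linear functionals $\pE$ on admissible polynomials such that $\pE[1]=1$ and,
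whenever the arguments are admissible,
\[
\pE[\,g_0\,p\,]\,=\,0\epc\mbox{and}\epc\pE[\,g_1\cdots g_l\,p^2\,]\,\geq\,0.
\]
Here $p$ is any polynomial, and $g_0=0$ is any equation of (\ref{eq:LPEC}) or of the node,
including $\sum_jx_j=1$ and the complementarity products. The factors $g_1,\ldots,g_l$,
$l\geq0$, are taken from
\begin{equation}\label{eq:factors}
x_j,\ \ m,\ \ 1-m,\ \ \tau_i,\ \ 1-\tau_i,\ \ s_i,\ \ 1-s_i,\ \ \lambda_i,\ \
\bar\lambda-\lambda_i,
\end{equation}
all of which are nonnegative on the feasible region of (\ref{eq:LPEC}). Level two already
implies both lower bounding LPs of \cite{PLeyffer04}. Indeed, with $z^i\equiv\pE[\lambda_ix]$,
we have $\sum_iz^i=\pE[x]$, $0\leq z^i\leq\bar\lambda\pE[x]$, and
\[
(z^i)^Ty^i-\bar\lambda\,\pE[\tau_i]\,=\,\pE[\lambda_im]\,\in\,[\,0,\bar\lambda\,\pE[m]\,],
\]
and the last quantities sum to $\pE[m]$. The envelope inequalities for $\lambda_i\,x^Ty^i$,
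based on the range of $x^Ty^i$ over $X$, are products of bounds and hold as well.

\begin{theorem}\label{th:trees}\rm
There is a constant $c>0$ such that, for all $(n,k,\delta)$ satisfying (\ref{eq:range}), some
instance with $n$ assets and $k$ scenarios has the following property. If
$2\leq r\leq c\min(D,k)$, every tree that closes the gap to $\delta$ with level-$r$
relaxations has at least $e^{c\cE}$ leaves.
\end{theorem}

The proof uses Grigoriev's functional for inconsistent parity equations \cite{Grigoriev01},
which we recall first. For every large even $N$, there is a cubic graph $H$ on $[N]$ in which
each set $U$ with $|U|\leq N/2$ has an edge boundary $\partial U$ of size at least $|U|/6$
\cite{Bollobas88}. Let $\xi$ assign signs to the edges of $H$, and let $\xi^S$ be the product
of the signs in an edge set $S$. The degree of a function of $\xi$ is that of its expansion in
these monomials. Put $\chi_1\equiv-1$ and $\chi_v\equiv1$ for $v>1$. The equations
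\begin{equation}\label{eq:parity}
\xi^{\partial\{v\}}\,=\,\chi_v,\epc\forall\,v\in[N],
\end{equation}
have no solution, as one sees by multiplying them.

\begin{lemma}\label{lm:parity}\rm
Let $d_0\equiv\lfloor N/25\rfloor$. There is a linear functional $\hE$ on functions of degree
at most $d_0$ such that $\hE[1]=1$, $\hE[p^2]\geq0$ if $\deg p\leq d_0/2$, and
$\hE[(\xi^{\partial\{v\}}-\chi_v)p]=0$ if $\deg p\leq d_0-3$.
\end{lemma}

\noindent{\bf Proof.} A cut $S$ with at most $d_0$ edges, possibly empty, equals $\partial U_S$
for a unique set with $|U_S|<N/2$, and $|U_S|\leq6d_0$. Put
$\hE[\xi^S]\equiv\prod_{v\in U_S}\chi_v$ for such cuts, and $\hE[\xi^S]\equiv0$ if $S$ is not a
cut. If $S$, $S'$, and their symmetric difference are cuts with at most $d_0$ edges, then
$U_{S\triangle S'}=U_S\triangle U_{S'}$ because $12d_0<N/2$. Thus
$\hE[\xi^S\xi^{S'}]=\hE[\xi^S]\,\hE[\xi^{S'}]$, which gives the last assertion. Call two sets
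of at most $d_0/2$ edges equivalent if their symmetric difference is a cut, and choose a
representative $S_0$ of each class. For $p=\sum_Sp_S\xi^S$, the same identity gives
\[
\hE[p^2]\,=\,\sum_{S_0}\Big(\sum_{S\sim S_0}p_S\,\hE[\xi^{S\triangle S_0}]\Big)^2\,\geq\,0.
\]
\hfill$\Box$

\gap

\noindent{\bf Proof of Theorem~\ref{th:trees}.} Take $h$ and $L$ from (\ref{eq:hL}). Let $N$ be
the largest even integer not exceeding $\min(hL,wk/192)$, and put
\[
K'\,\equiv\,\Big\lfloor\sqrt{wk/(48N)}\Big\rfloor\,\geq\,2,\epc K\,\equiv\,4K',\epc
t\,\equiv\,\lfloor N/1000\rfloor.
\]
By the choice of $\delta_0$, $k_0$, and $c$, we may assume that $N$ is large and $r\leq t$.

A {\sl pattern} at $v$ is one of the four assignments to the three edges at $v$ that satisfy
the equation (\ref{eq:parity}) of $v$. The vertices of $\Gamma$ are the triples $(v,\pi,j)$,
where $\pi$ is a pattern at $v$ and $j\in[K']$. Two distinct triples are adjacent if they have
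the same $v$ or if their patterns disagree on an edge of $H$. Then $|\Gamma|\leq3NK^2\leq wk$
and $\alpha(\Gamma)<N$. Our instance is ${\cal I}(\Gamma,0)$. By Lemma~\ref{lm:graph},
$\mvar\geq\mu+5\delta$, so a node whose relaxation has value at most $\mu$ cannot be a leaf.

\gap

{\sl Almost feasible points.} Fix ${\bf j}=(j_v)\in[K']^N$. Given $\xi$, let $\pi_v(\xi)$ be
its restriction to the edges at $v$ if this is a pattern, and a fixed pattern at $v$ otherwise.
Call the vertices $(v,\pi_v(\xi),j_v)$ {\sl selected}. Divide $[N]$ into 1000 parts of size at
most $N_1\equiv\lceil N/1000\rceil$. Apply Lemma~\ref{lm:encoding} to the selected vertices of
each part, with $1000\,\theta$ in place of $\theta$, and let $x(\xi)$ be the average of the
resulting portfolios. Each coordinate of $x(\xi)$ is a sum of nonnegative functions of at most
$3N_1$ signs each. Each $f_u(x(\xi))$ depends on three signs; it equals $\theta$ if $u$ is
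selected and is at most $\theta/2$ otherwise. Put $m\equiv\mu$, and define the other variables
according to the type of the scenario:
\[
\begin{array}{llll}
\mbox{(i)} & \tau_i=x^Ty^i-\mu, & s_i=0, &
\lambda_i=0\mbox{ if the vertex is selected, else }\lambda_i=\bar\lambda;\\[3pt]
\mbox{(ii)} & \tau_i=0, & s_i=\mu-x^Ty^i, & \lambda_i=0;\\[3pt]
\mbox{(iii)} & \tau_i=1-\mu, & s_i=0, & \lambda_i=\bar\lambda;\\[3pt]
\mbox{(iv)} & \tau_i=0, & s_i=0, &
\lambda_i=1-q\bar\lambda\mbox{ for one such }i\mbox{, else }\lambda_i=0.
\end{array}
\]
Each of these variables depends on at most six signs. For every $\xi$, all equations of
(\ref{eq:LPEC}) hold, including the complementarity products. All the factors
(\ref{eq:factors}) are nonnegative, except possibly $s_i$ for an edge of $\Gamma$ with both
ends selected. If these ends lie over $v$ and $v'$, this requires (\ref{eq:parity}) to fail at
$v$ or at $v'$. Writing $g\equiv s_i-(s_i)_+$ and
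$\psi_v\equiv(1-\chi_v\xi^{\partial\{v\}})/2$, we thus have $g=g\psi_v+g(1-\psi_v)\psi_{v'}$.
By Lemma~\ref{lm:parity},
\begin{equation}\label{eq:plus}
\hE[\,s_i\,p\,]\,=\,\hE[\,(s_i)_+\,p\,]\epc\mbox{if }\deg p\leq d_0-9.
\end{equation}

Let ${\bf1}_{v\pi}$ be the indicator of the event $\pi_v(\xi)=\pi$. Let $Q$ be a product of at
most $t$ such indicators with $\hE[Q]>0$. For an admissible polynomial $p$, substitute the
above functions of $\xi$ and define
\begin{equation}\label{eq:conditional}
\pE[p]\,\equiv\,\hE[Qp]\,/\,\hE[Q].
\end{equation}
The degree of $Qp$ is at most $d_1\equiv3t+6r+6N_1$, and $d_1\leq d_0/2\leq d_0-9$ for large
$N$. In an admissible product $g_1\cdots g_l\,p^2$, we may by (\ref{eq:plus}) replace each
factor $s_i$ among $g_1,\ldots,g_l$ by $(s_i)_+$. Then $Qg_1\cdots g_l$ is a sum of nonnegative
functions, and each of these has a square root that depends on the same signs. Counting signs
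shows that $Qg_1\cdots g_l\,p^2$ is a sum of squares of functions of degree at most $d_1$.
Hence (\ref{eq:conditional}) is feasible for the level-$r$ relaxation of the root, with value
$\mu$.

\gap

{\sl A walk down the tree.} The rest is a counting argument of the Prover--Delayer type
\cite{BGLauria13}. In each disjunction (\ref{eq:branchings}), every state implies the equations
of exactly one child, and the children of states I and II are different. Start at the root
with $Q=1$, and suppose that the current node branches on scenario $i$. Unless $i$ is a vertex
of the form $(v,\pi,j_v)$, it has a state that is valid for all $\xi$, and we move to the child
of that state; for a vertex scenario, this is state II. If $i=(v,\pi,j_v)$, there are two
cases.
\begin{description}
\item[\rm(a)] If $\hE[Q{\bf1}_{v\pi}]>0$, move to the child of state I, replace $Q$ by
$Q{\bf1}_{v\pi}$, and call $v$ {\sl revealed}. The new equations hold wherever $Q\neq0$.
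\item[\rm(b)] Otherwise, move to the child of state II. Since $Q{\bf1}_{v\pi}$ is its own
square, $\hE[Q{\bf1}_{v\pi}]=0$, and the Cauchy--Schwarz inequality gives
$\hE[Q{\bf1}_{v\pi}p]=0$ whenever $\deg p\leq d_0/2$. As $s_i=0$ and
$\bar\lambda-\lambda_i=\bar\lambda{\bf1}_{v\pi}$, the functional (\ref{eq:conditional})
respects the new equations, both now and after further factors are added to $Q$.
\end{description}
The product $Q$ has one distinct factor for each revealed $v$. While fewer than $t$ are
revealed, (\ref{eq:conditional}) is feasible at the current node, which is therefore not a
leaf. We stop as soon as $t$ are revealed.

The path to the stopping node shows at which vertex scenarios the child of state I was taken.
It therefore determines $t$ coordinates of ${\bf j}$. As ${\bf j}$ varies, we obtain at least
$(K')^t$ stopping nodes. None is an ancestor of another, because the stopping rule depends only
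on the path. Hence the tree has at least $(K')^t$ leaves. Finally, $t\geq c\min(D,k)$ and
$\ln K'\geq c\log_2(2+k/D)$, so the theorem follows from (\ref{eq:E}). \hfill$\Box$

\gap

The simple LP relaxation is unbounded at the root, whereas the level-$r$ relaxation contains
products of up to $r$ constraints. Nevertheless, by Proposition~\ref{pr:upper} and
Theorem~\ref{th:trees}, the logarithms of their worst-case tree sizes differ by at most a
constant factor in the stated range.

\section{The Cost of Smoothing}\label{sec:smoothing}

A smoothing function in the sense of \cite{PLeyffer04} is a nonnegative, twice continuously
differentiable function $\rho_\eps$ with $|\rho_\eps'|\leq1$, $\rho_\eps''>0$, and
\[
|\,\rho_\eps(t)-t_+\,|\,\leq\,c_\rho\,\eps,\epc\forall\,t\in\Re.
\]
In this section, constants may also depend on $c_\rho$. The two examples in that paper are the
logistic and the square-root functions
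\[
\rho_{\eps,1}(t)\,\equiv\,\eps\ln(1+e^{t/\eps}),\epc
\rho_{\eps,2}(t)\,\equiv\,\frac{\sqrt{t^2+4\eps^2}+t}{2}.
\]
The smoothed value-at-risk $\VaR_{\beta,\eps}(x)$ is the root $m$ of
\[
G(x,m)\,\equiv\,\frac1k\sum_{i=1}^k\rho_\eps'(x^Ty^i-m)\,=\,1-\beta,
\]
where $G$ is strictly decreasing in $m$. We denote its minimum on $X$ by $m_\eps$. The
derivative $\rho_\eps'$ is the distribution function of a random variable $Z$, and
\begin{equation}\label{eq:moment}
\IE|Z|\,=\,\int_{-\infty}^0\rho_\eps'(t)\,dt+\int_0^\infty(1-\rho_\eps'(t))\,dt
\,\leq\,4c_\rho\,\eps.
\end{equation}
For fixed rational $\eps$ and $\delta$, let $\ex_\rho(\eps,\delta)$ be the infimum of the
numbers $p$ such that $m_\eps$ can be computed within $\delta$ in time $O(S^p)$ on inputs of
size $S$.

\begin{theorem}\label{th:smoothing}\rm
Assume Gap-ETH, and let $\eps,\delta\in(0,\delta_0]$ be rational, where $\delta_0$ is a
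sufficiently small constant.
\begin{description}
\item[\rm(a)] Every smoothing function has
$\ex_\rho(\eps,\delta)\geq c\,\delta^{-2}\ln(1+\delta/\eps)$.
\item[\rm(b)] The square-root function has
$\ex_\rho(\eps,\delta)=\Theta(\delta^{-2}\ln(1+\delta/\eps))$.
\item[\rm(c)] The logistic function has $\ex_\rho(\eps,\delta)=\Theta(1/(\eps\delta))$.
\end{description}
The upper bounds in (b) and (c) require no hypothesis.
\end{theorem}

The proof occupies the next three subsections.

\subsection{Upper Bounds}

Call a portfolio {\sl $T$-uniform} if its weights are multiples of $1/T$. We use the sampling
method of \cite{Althofer94,LMMehta03,Cheng15}, and we avoid any dependence on $k$ by comparing
expectations one scenario at a time.

\begin{proposition}\label{pr:sampling}\rm
For both $\rho_{\eps,1}$ and $\rho_{\eps,2}$, some $T$-uniform portfolio has
$\VaR_{\beta,\eps}(x)\leq m_\eps+\delta$ if $T\geq1/(8\eps\delta)$. For $\rho_{\eps,2}$ and
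$\delta\geq2\eps$, it suffices that $T\geq3\delta^{-2}\ln(\delta/\eps)$.
\end{proposition}

\noindent{\bf Proof.} Write $\rho_\eps'(t)=F(t/\eps)$. Let $x^*$ be a minimizer, and let
$\hat x$ be the empirical distribution of $T$ independent draws from $x^*$. For a scenario $y$,
put $W\equiv((\hat x-x^*)^Ty-\delta)/\eps$. It is enough to show that $\IE F(z+W)\leq F(z)$ for
all $z$, since then $\IE\,G(\hat x,m_\eps+\delta)\leq1-\beta$.

For both functions $|F''|\leq F'$, so $F(z+W)-F(z)\leq F'(z)(e^W-1)$, whatever the sign of $W$.
Hoeffding's lemma gives $\IE\,e^W\leq\exp(1/(8T\eps^2)-\delta/\eps)\leq1$. This proves the
first assertion.

For the square-root function, $F'(z)=2(z^2+4)^{-3/2}$, so $F'(z+t)/F'(z)$ lies between
$(1+|t|)^{-3}$ and $(1+|t|)^3$. As $\int_0^1(1+t)^{-3}dt=3/8$, we obtain
\[
\frac{\IE F(z+W)-F(z)}{F'(z)}\,\leq\,\int_0^\infty(1+t)^3\,\IP(W>t)\,dt
-\frac38\,\IP(W<-1).
\]
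Let $R\equiv\delta/\eps\geq2$ and $a\equiv6\ln R>4$. By Hoeffding's inequality,
$\IP(W\geq t)\leq\exp(-a(1+t/R)^2)$ for $t\geq-R$. In particular, $\IP(W<-1)\geq1/2$. The
integral is at most
\[
R^4\int_1^\infty s^3e^{-as^2}ds\,=\,\frac{a+1}{2a^2R^2}\,<\,\frac3{16},
\]
which proves the second assertion. \hfill$\Box$

\gap

Apply the proposition with $\delta/2$, enumerate the at most $n^T$ portfolios, and evaluate
each within $\delta/2$ by bisection. This gives $\ex_\rho\leq T+O(1)$. Since
$\delta^{-2}\ln(1+\delta/\eps)$ is of order $1/(\eps\delta)$ for $\delta\leq4\eps$, the upper
bounds in Theorem~\ref{th:smoothing} follow.

\subsection{Lower Bounds for Coarse Accuracy}

When $\delta$ is much larger than $\eps$, the instances of Subsection~\ref{subsec:instances}
survive smoothing. The tail of $Z$ determines how many alternatives each choice may have.

\begin{proposition}\label{pr:coarse}\rm
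Assume Gap-ETH. There are constants $c,C_2>0$ such that, if $C_2\eps\leq\delta\leq\delta_0$,
then
\[
\ex_\rho(\eps,\delta)\,\geq\,c\,\delta^{-2}\ln(1/p_\delta),\epc
\mbox{where }p_\delta\equiv\IP(|Z|>\delta).
\]
\end{proposition}

\noindent{\bf Proof.} Let $p_*\equiv\eta w/(4C_1)$. By (\ref{eq:moment}),
$p_\delta\leq4c_\rho\eps/\delta\leq(p_*/27)^2$ if $C_2$ is large. The integer
$b\equiv\lfloor\log_{27}(p_*/p_\delta)\rfloor$ is then at least
$\frac12\log_{27}(1/p_\delta)\geq1$. Given a formula with $M=Nb$ clauses, construct
${\cal I}(\Gamma_b,d)$ with
\[
h\equiv\lfloor1/(3\theta^2)\rfloor,\epc L\equiv\lceil N/h\rceil,\epc
k\equiv\lceil C_127^bN/w\rceil,\epc d\equiv\lfloor\eta N/2\rfloor,
\]
and with equality in (\ref{eq:n}). For large $M$, we have $(d-1)/k\geq p_*27^{-b}\geq p_\delta$.
If the formula is satisfiable, Lemma~\ref{lm:graph}(a) gives a portfolio with
\[
G(x,\mu+\delta)\,\leq\,(q-d)/k+p_\delta\,\leq\,1-\beta.
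\]
If it is bad, Lemma~\ref{lm:graph}(b) gives, for every portfolio,
\[
G(x,\mu+4\delta)\,\geq\,(q+d)/k-p_\delta\,\geq\,1-\beta.
\]
Thus $m_\eps\leq\mu+\delta$ in the first case and $m_\eps\geq\mu+4\delta$ in the second. For
fixed $\eps$ and $\delta$, the instance has size $O(M2^{M/(bh)})$. It is constructed in time
$O(2^{c_0M/2})$, because $h$ is large. Gap-ETH therefore implies $\ex_\rho\geq c_0bh$.
\hfill$\Box$

\subsection{Lower Bounds for Fine Accuracy}

When $\delta$ is small relative to $\eps$, a scenario no longer acts as a test with a sharp
threshold, and a different construction is needed. We use the curvature of $\rho_\eps'$ to
reproduce a quadratic program for the independence number, in the spirit of Motzkin and Straus
\cite{MStraus65}. The definition of a smoothing function says nothing about this curvature, so
we first create it by blurring the scenarios.

Let $Y$ be independent of $Z$, with the triangular density $(2-|t|)_+/4$ and distribution
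function $\Psi$. For $\sigma>0$, define
\[
\tilde F(t)\,\equiv\,\IE\,\Psi(t-Z/\sigma),\epc
\phi_\pm(t)\,\equiv\,\tilde F(\mp1+t)+\tilde F(\mp1-t)-2\tilde F(\mp1).
\]
A {\sl blurred scenario} with center $g$, an affine function of $x$, is the random loss
$g(x)-\sigma Y$. Per unit of probability, it contributes $\tilde F((g(x)-m)/\sigma)$ to
$G(x,m)$. This contribution is Lipschitz in $m$ with constant $1/(2\sigma)$.

\begin{lemma}\label{lm:blur}\rm
If $\zeta\equiv\IE|Z|/\sigma\leq1/64$, then for all $t$,
\[
|\phi_\pm(t)|\leq\min(t^2,1),\epc
|\phi_\pm(t)\mp t^2/4|\leq\zeta t^2+2t^4,\epc
\phi_+(t)\geq\min(t^2,1)/32.
\]
\end{lemma}

\noindent{\bf Proof.} The second difference of $\Psi$ at $\mp1-z$ with step $t$ is at most
$\min(t^2/4,1)$ in absolute value, which gives the first bound. It equals $\pm t^2/4$ if
$|z|,|t|\leq1/2$, and $\IP(|Z|/\sigma>1/2)\leq2\zeta$. Hence the error in the second bound is at
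most $\zeta t^2$ for $|t|\leq1/2$; otherwise it is at most $t^2/2\leq2t^4$. This also proves
the third bound for $|t|\leq1/2$. The second difference of $\Psi$ at $-1$ is nondecreasing in
$|t|$, so it is at least $1/16$ for $|t|\geq1/2$. A shift by $z$ changes it by at most $2|z|$,
and so $\phi_+(t)\geq1/16-2\zeta\geq1/32$ for such $t$. \hfill$\Box$

\begin{proposition}\label{pr:fine}\rm
Assume Gap-ETH. If $\eps,\delta\leq\delta_0$ and $\delta\leq C_2\eps$, then
$\ex_\rho(\eps,\delta)\geq c/(\eps\delta)$.
\end{proposition}

\noindent{\bf Proof.} We first fix the parameters. Let $\kappa\equiv1/(24(A+2))$. Choose
constants $\zeta_0,\gamma_0,\nu_0\in(0,1/64]$ with
\begin{equation}\label{eq:constants}
16\zeta_0+768\gamma_0+\sqrt{\nu_0}\,\leq\,\eta\kappa/4,
\end{equation}
and put $\Lambda\equiv\lceil6144/\nu_0\rceil$ and $c_2\equiv w\eta\kappa/(8\Lambda+16)$. For a
large integer constant $C_3$, let
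\[
\sigma\,\equiv\,C_3\eps,\epc h\,\equiv\,\left\lfloor\frac{c_2}{128\,\sigma\delta}\right\rfloor,
\epc\gamma\,\equiv\,\frac1{64h\sigma^2}.
\]
If $h\geq1$, then
\begin{equation}\label{eq:gamma}
2\delta/\sigma\,\leq\,c_2\gamma\,\leq\,4\delta/\sigma.
\end{equation}
By (\ref{eq:moment}) and $\delta\leq C_2\eps$, we can choose $C_3$ so that $\zeta\leq\zeta_0$
and $\gamma\leq\gamma_0$. We then take $\delta_0$ so small that $h$ is large and
$\sigma\leq w/16$.

\gap

{\sl The assets.} Consider a formula whose number $M$ of clauses is divisible by $h$. The graph
$\Gamma_1$ has $3M$ vertices, no loops, and degrees at most $A+1$. Divide its vertices into $h$
blocks of size $L\equiv3M/h$. An asset is a block together with a subset of it, so $n=h2^L$.
For $x\in X$, let $\omega_l$ be the total weight of the assets of block $l$. In this proof,
$f_u$ denotes the total weight of the assets whose subset contains the vertex $u$. Thus
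$0\leq f_u\leq\omega_l$ if $u$ is in block $l$. Define $\nu=\nu(x)$ by
\[
\sum_{l=1}^h(\omega_l-1/h)^2\,=\,\nu/h,\epc\mbox{so that}\epc
\sum_{l=1}^h\omega_l^2\,=\,(1+\nu)/h.
\]
Let ${\cal L}_+$ consist of the linear forms $f_u+f_{u'}$, one for each edge. Let ${\cal L}_-$
consist of the forms $f_u-f_{u'}$, one for each edge, and $f_u$, one for each vertex. Put
\[
{\cal Q}(f)\,\equiv\,\sum_{\ell\in{\cal L}_+}\ell^2-\sum_{\ell\in{\cal L}_-}\ell^2
\,=\,4\sum_{{\rm edges}\ uu'}f_uf_{u'}-\sum_uf_u^2.
\]
This function is concave in each variable, so its minimum on $[0,1/h]^{3M}$ is attained at a
corner. Since $|U|-4e(U)\leq\alpha(\Gamma_1)$ for every vertex set $U$, the minimum equals
$-\alpha(\Gamma_1)/h^2$.

Each form involves at most two blocks, and each block is involved in at most $(A+2)L$ forms of
either family. Greedy coloring divides each family into $J\equiv2(A+2)L$ classes, some perhaps
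empty, so that the forms in a class involve disjoint sets of blocks. Choose one of the $J$
classes of ${\cal L}_\pm$ uniformly, with forms $\ell_1,\ell_2,\ldots$, and choose
$\xi\in\{\pm1\}^h$ uniformly. Define the random affine functions
\[
V_\pm\,\equiv\,\frac1{8\sigma}\sum_i\xi_i\,\ell_i,\epc
V_0\,\equiv\,\frac1{8\sigma}\sum_{l=1}^h\xi_l\,(\omega_l-1/h).
\]
Each of them satisfies $|\sigma V|\leq1/4$ on $X$. For any fixed class, averaging over $\xi$
gives
\begin{equation}\label{eq:V}
\IE V_\pm^2\,\leq\,4(1+\nu)\gamma,\epc\IE V_0^2\,=\,\nu\gamma,\epc
\IE V^4\,\leq\,3(\IE V^2)^2.
\end{equation}
Averaging over the class as well gives $\IE V_+^2-\IE V_-^2=h\gamma\,{\cal Q}(f)/J$. Let
\[
\Phi(x)\,\equiv\,\IE\,\phi_+(V_+)+\IE\,\phi_-(V_-)+\Lambda\,\IE\,\phi_+(V_0).
\]

\gap

{\sl The minimum of $\Phi$.} Suppose first that $\nu\geq\nu_0$. By Lemma~\ref{lm:blur} and
(\ref{eq:V}),
\[
\IE\,\phi_-(V_-)\,\geq\,-\min(4(1+\nu)\gamma,1)\,\geq\,-(8/\nu_0)\min(\nu\gamma,1).
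\]
The Paley--Zygmund inequality gives $\IP(V_0^2\geq\nu\gamma/2)\geq1/12$, and hence
$\IE\,\phi_+(V_0)\geq\min(\nu\gamma,1)/768$. As $\phi_+\geq0$, the choice of $\Lambda$ yields
$\Phi(x)\geq0$.

Suppose next that $\nu\leq\nu_0$. Then $\IE V_\pm^2\leq8\gamma$ and
$\IE V_\pm^4\leq192\gamma^2$, so Lemma~\ref{lm:blur} gives
\begin{equation}\label{eq:Taylor}
\left|\,\IE\,\phi_+(V_+)+\IE\,\phi_-(V_-)-\frac{h\gamma}{4J}\,{\cal Q}(f)\,\right|
\,\leq\,(16\zeta+768\gamma)\,\gamma.
\end{equation}
Let $f'_u\equiv\min(f_u,1/h)$. We have $\|f-f'\|_2^2\leq L\nu/h$ and
$\|f'\|_2^2\leq\|f\|_2^2\leq2L/h$. Since $f\geq f'\geq0$,
\[
{\cal Q}(f)\,\geq\,{\cal Q}(f')-(f-f')^T(f+f')
\,\geq\,-\frac{\alpha(\Gamma_1)}{h^2}-\frac{3L\sqrt\nu}{h}.
\]
Using $4Jh=M/\kappa$, $J\geq L$, and (\ref{eq:constants}), we deduce that
\[
\Phi(x)\,\geq\,-\kappa\gamma\,(\,\alpha(\Gamma_1)/M+\eta/4\,).
\]
By the first case, this inequality holds on all of $X$.

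If the formula is satisfiable, take an independent set of size $M$ and give weight $1/h$ to
its intersection with each block. Then $V_0=0$ and ${\cal Q}(f)=-M/h^2$, so (\ref{eq:Taylor})
gives $\Phi(x)\leq-\kappa\gamma(1-\eta/4)$. With $\Phi_*\equiv-\kappa\gamma(1-\eta/2)$, we have
shown that
\begin{equation}\label{eq:Phi gap}
\begin{array}{ll}
\min_X\Phi\,\leq\,\Phi_*-\eta\kappa\gamma/4 & \mbox{if the formula is satisfiable,}\\[5pt]
\min_X\Phi\,\geq\,\Phi_*+\eta\kappa\gamma/4 & \mbox{if it is bad.}
\end{array}
\end{equation}

\gap

{\sl The scenarios.} Take three families of blurred scenarios, with the centers
\[
{\textstyle\frac12}+\sigma(-1\pm V_+),\epc
{\textstyle\frac12}+\sigma(1\pm V_-),\epc
{\textstyle\frac12}+\sigma(-1\pm V_0),
\]
where the sign, the class, and $\xi$ are uniform. Give the families probabilities in the ratio
$1:1:\Lambda$, with total $w$. Their contribution to $G(x,1/2)$ is
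$w\,[\,\bar g+\Phi(x)/(2\Lambda+4)\,]$, where $\bar g\in[0,1]$ depends on neither $x$ nor the
formula. Put the remaining probability $1-w$ on two blurred scenarios with the constant centers
$1/4$ and $3/4$. All losses lie in $[0,1]$. By Markov's inequality and $\sigma\leq w/16$, the
unit contributions of these two scenarios at $m=1/2$ are within $w/2$ of 0 and of 1,
respectively. Since $2w\leq1-\beta\leq1-2w$ and $\bar g+\Phi_*/(2\Lambda+4)\in[-1/2,1]$, the
probability $1-w$ can be divided between them so that
\[
G(x,1/2)\,=\,1-\beta+\frac{w\,(\Phi(x)-\Phi_*)}{2\Lambda+4},\epc\forall\,x\in X.
\]
By (\ref{eq:Phi gap}) and (\ref{eq:gamma}), the minimum of $G(\cdot,1/2)$ is at most
$1-\beta-2\delta/\sigma$ for a satisfiable formula and at least $1-\beta+2\delta/\sigma$ for a
bad one. Moving $m$ by $2\delta$ changes $G$ by at most $\delta/\sigma$.

It remains to make the instance finite. Replace $Y$ by a uniform variable on a finite list of
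rationals in $[-2,2]$, and round the division of $1-w$ to a rational one. Since $\rho_\eps'$ is
bounded and uniformly continuous, this can be done, independently of the formula, so that $G$
changes everywhere by less than $\delta/\sigma$. All probabilities then have a common
denominator of size $O(M)$, for fixed $\rho_\eps$ and $\delta$. Repeating scenarios gives
$k=O(M)$ equally likely ones, whose entries come from a fixed finite set of rationals.

For this instance, $m_\eps<1/2-2\delta$ if the formula is satisfiable, and
$m_\eps>1/2+2\delta$ if it is bad. Its size and construction time are $2^{3M/h}M^{O(1)}$.
Gap-ETH therefore implies $\ex_\rho\geq c_0h/3\geq c/(\eps\delta)$. \hfill$\Box$

\gap

\noindent{\bf Proof of Theorem~\ref{th:smoothing}.} Only the lower bounds remain. For
$\delta\leq C_2\eps$, they follow from Proposition~\ref{pr:fine} and
$\ln(1+\delta/\eps)\leq\delta/\eps$. For $\delta\geq C_2\eps$, we apply
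Proposition~\ref{pr:coarse}. Every smoothing function has $p_\delta\leq4c_\rho\eps/\delta$, so
$\ln(1/p_\delta)\geq c\ln(1+\delta/\eps)$. The logistic function has
$p_\delta=2/(1+e^{\delta/\eps})$, so $\ln(1/p_\delta)\geq\delta/(2\eps)$. \hfill$\Box$

\gap

The two exponents have the same order when $\delta\leq\eps$. For $\delta\gg\eps$, the
square-root function is cheaper, because its heavy tail hides events of small probability. To
make $p_\delta$ as small as the probability $1/k$ of one scenario, we need $\eps$ of order
$\delta/\ln k$ for the logistic function and of order $\delta/\sqrt k$ for the square-root
function. With these choices, both exponents are of order $\delta^{-2}\ln k$, which is the
exponent $\cE/\ln n$ of the unsmoothed problem when $k\geq D^2$.

\section{Conclusion}

We have determined, up to constant factors in the exponent, the worst-case cost of the two
approaches in \cite{PLeyffer04} for long-only portfolios with bounded losses. In the range
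(\ref{eq:range}), a simple branching rule with the weakest relaxation has the optimal exponent
$D\ln(1+k/D)$. The relaxations of Section~\ref{sec:trees} cannot lower its order, and under ETH
no algorithm can. Both smoothed problems can be solved globally to any fixed accuracy in
polynomial time, and under Gap-ETH no smoothing function improves on the order of the exponent
of the square-root function.

Our constants are far too small to predict the behavior of solvers on market data, where
stronger cuts may well be valuable. We do not know whether Theorem~\ref{th:trees} extends to
branching on general hyperplanes or to relaxations of unbounded degree in $x$, or whether ETH
suffices for Theorem~\ref{th:smoothing}.

\end{document}
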